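# Simple Types Force Superpolynomial Overhead in Compositional, Subtraction-Free Reverse-Mode Differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The string-diagram algorithm of Alvarez-Picallo, Ghica, Sprunger and Zanasi differentiates simply typed programs, but the type it gives to the cotangent of a closure depends on what the closure captured. We study the price of removing this dependence. Consider compositional transformations into the pure, call-by-value, simply typed λ-calculus in which the target type depends only on the source type. We require them to handle vectors of unspecified dimension using only zero, addition, the primitives and their pullbacks. We prove that every sound transformation of this kind makes $T^{\Omega(\log T)}$ pullback calls on some programs of running time at most $T$. For programs whose closures have first-order arguments and results, we give such a transformation making $T^{O(\log T)}$ calls. The hard programs lie in this class, so the bound is tight there.

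**Keywords:** automatic differentiation, string diagrams, lower bounds, finite models

## 1 Introduction

Three things are commonly asked of reverse-mode automatic differentiation (AD) for a functional language: ***cheap gradients***, ***compositionality***, and ***simply typed output***. This paper measures the conflict between them.

Alvarez-Picallo, Ghica, Sprunger and Zanasi [1] formulate the algorithm of Pearlmutter and Siskind [11] on hierarchical string diagrams and prove it sound. Their rules work one node at a time and spend one pullback call on each primitive call. The cotangent of a closure, however, is the bundle of cotangents of its captured wires. Two closures of the same type can therefore have cotangents of different types. One might hope for a better encoding, perhaps at a very high order, in which the source type determines the target type.

Our main result is a ***superpolynomial lower bound*** for such encodings (Theorem 3.7). It applies to every compositional transformation into the pure call-by-value simply typed λ-calculus that, like the rules of [1], treats the base type as opaque. This means that it uses only zero, addition, primitives and their pullbacks, and is correct in every dimension. Any such transformation makes $T^{\Omega(\log T)}$ pullback calls on some diagrams of running time at most $T$. The only wire types in these diagrams are $\mathcal R$ and $\mathcal R\multimap\mathcal R$.

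The proof starts from a program that builds a closure in $n$ stages and calls it $m$ times. A fully shared reverse pass would allow a finite model of the λ-calculus to compare $n$ with $m$, which is impossible. So some work is repeated. The transformation also cannot tell a large subprogram from a small one with the same finite denotation. We can therefore hide a large subprogram where the work is repeated, and iterate.

Our second result is a ***matching algorithm*** for diagrams whose closures have first-order arguments and results (Theorem 4.4). On this class the optimal number of pullback calls in the model above is $T^{\Theta(\log T)}$.

## 2 Simply typed transformations of string diagrams

### 2.1 Diagrams and their running time

We use the following fragment of the diagrams of [1]. A wire has type $\mathcal R$ or a *closure type* $A\multimap B$, where $A$ and $B$ are finite powers of $\mathcal R$. An *interface* is a list of wire types.

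A diagram $f:\Gamma\to\Delta$ is given as a foliation $\mathrm{id}_\Gamma;\ell_1;\dots;\ell_k$, in which each *leaf* $\ell_i$ is a single node next to identity wires. The nodes are:

- swap, copy and discard, at all wire types;
- $0$ and $+$ on $\mathcal R$, and *primitives* $o:\mathcal R\to\mathcal R$ drawn from an infinite supply;
- evaluation $\mathrm{ev}:(A\multimap B),A\to B$;
- abstraction $\Lambda(b):\Gamma_0\to(A\multimap B)$, for a diagram $b:\Gamma_0,A\to B$.

The wires $\Gamma_0$ captured by an abstraction may themselves carry closures.

Leaves are executed in order, by value. The *local time* of a leaf is one plus the number of operands of its node. An evaluation also takes the time $T(g)$ needed to run the body of the closure $g$ that it calls. The *time* $T(f)$ is one plus the sum of the times of the leaves of $f$. It may depend on the closures supplied to $f$, but never on values of type $\mathcal R$.

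### 2.2 Transformations

The target is the call-by-value simply typed λ-calculus with finite products and sums. It has the base type $\mathcal R$, the constants $0$ and $+$, and for each primitive both $o$ and its *pullback* $o^\star:\mathcal R\times\mathcal R\to\mathcal R$.

**Definition 2.1.** A *simply typed transformation* assigns a target type $\langle\Gamma,\Delta\rangle$ to each pair of interfaces, and a closed term $f^\sharp:\langle\Gamma,\Delta\rangle$ to each $f:\Gamma\to\Delta$. The term $\mathrm{id}_\Gamma^\sharp$ mentions no primitives or pullbacks, and

$$
(f;\ell)^\sharp=\begin{cases}
K[f^\sharp,o,o^\star]&\text{if the node of $\ell$ is a primitive $o$,}\\
K[f^\sharp,b^\sharp]&\text{if it is $\Lambda(b)$,}\\
K[f^\sharp]&\text{otherwise.}
\end{cases}
$$

Here $K$ is a well-typed context without primitives or pullbacks. It depends only on $\Gamma$ and on $\ell$ with the name $o$ or the body $b$ erased. It may use its holes repeatedly and under binders. One further such context gives a term $x,w:\mathcal R\vdash\mathrm{Grad}[f^\sharp]:\mathcal R$ for each $f:\mathcal R\to\mathcal R$.

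The transformation is *sound* if $\mathrm{Grad}[f^\sharp]=\mathrm Df(x)^{\mathsf T}w$ whenever $\mathcal R$ is interpreted as some $\mathbb R^N$, the primitives as polynomial maps, and $o^\star(x,w)$ as $\mathrm Do(x)^{\mathsf T}w$. We write $\mathrm{cost}(f)$ for the number of pullback calls made in evaluating $\mathrm{Grad}[f^\sharp]$.

*Remark.* The types $\langle\Gamma,\Delta\rangle$ may have any size and order, and no equations between diagrams need be respected. A transformation of all higher-order diagrams restricts to our fragment, so the lower bound applies to it. The same holds for a transformation defined by structural recursion on λ-terms, provided it is schematic in the primitives and the source judgement determines the target judgement. Indeed, a diagram can be written as a closed term, with each clause above becoming the application of a fixed combinator.

Until the end of Section 3 we fix a sound simply typed transformation. Constants may depend on it.

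### 2.3 Circuits and finite tests

The target cannot branch on values of type $\mathcal R$. We can therefore evaluate $\mathrm{Grad}[f^\sharp]$ symbolically, creating a gate at each execution of $0$, $+$, $o$ or $o^\star$. The result is *the circuit of $f$*. It is finite and acyclic, has inputs $x$ and $w$, and contains $\mathrm{cost}(f)$ pullback gates.

**Definition 2.2.** A *test* consists of a finite commutative monoid $Q$, an element $q_0\in Q$, and finitely many *colours*, each a nonempty set of functions $Q\to Q$.

Suppose each primitive has been given a colour. A *run* chooses, independently for each gate $o^\star$, a function from the colour of $o$. The circuit is then evaluated in $Q$:

- $w$ has value $q_0$;
- $x$, the gates $0$ and the gates $o$ have value $0$;
- a gate $+$ adds its inputs;
- a gate $o^\star$ applies its chosen function to its second input.

The value at the output is the *outcome* of the run.

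Tests can observe sharing, because a gate with several consumers makes only one choice.

**Lemma 2.3.** *Fix a test. Closed target terms with coloured primitives can be given denotations, finitely many at each type, such that:*

1. *denotations are invariant under colour-preserving renaming;*
2. *replacing a closed subterm by one with the same denotation preserves the denotation;*
3. *the denotation of $f^\sharp$ determines the set of outcomes on the circuit of $f$.*

*Proof.* Use the call-by-value semantics of the powerset monad [9]. Interpret $\mathcal R$ as $Q$, products and sums as in sets, and $\sigma\to\tau$ as the set of functions $[\![\sigma]\!]\to\mathcal P[\![\tau]\!]$. A closed term of type $\tau$ denotes a subset of the finite set $[\![\tau]\!]$. Interpret the constants as in Definition 2.2, with $o^\star$ returning all results permitted by its colour. This gives (1) and (2).

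Now evaluate terms with values in $Q$, choosing nondeterministically at each pullback call. The denotation of a reducible term is the union of the denotations of its one-step reducts, and evaluation terminates. So a closed term of type $\mathcal R$ denotes its set of possible results. The choices do not affect control flow. Hence the evaluations of $\mathrm{Grad}[f^\sharp]$ at $x=0$, $w=q_0$ are exactly the runs, which gives (3). ∎

By the denotation of a coloured diagram $f$ we mean that of $f^\sharp$.

## 3 A lower bound for reverse-mode AD

### 3.1 Grids

A *block* is a diagram $\mathcal R\to\mathcal R$ that is either a single primitive or a grid. A *grid* with $n\ge1$ rows and $m\ge1$ columns is specified by

- blocks $X_1,\dots,X_n$, its *column cells*;
- blocks $Y_1,\dots,Y_n$, its *spine cells*;
- primitives $h_1,\dots,h_n$ and $e_1,\dots,e_m$.

No two of these ingredients share a primitive. Copies of a block are always renamed apart. The grid is the diagram

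$$\mathsf{start};\mathsf{row}_n;\dots;\mathsf{row}_1;\mathsf{reset};\mathsf{col}_1;\dots;\mathsf{col}_m;\mathsf{stop}.$$

Consecutive pieces meet at the interface $\Sigma=[\mathcal R,\mathcal R\multimap\mathcal R]$. In term notation they are

$$
\begin{aligned}
\mathsf{start}(x)&=(x,\lambda y.y),\\
\mathsf{row}_r(c,F)&=\mathbf{let}\ c'=Y_r(c),\ k=h_r(c')\ \mathbf{in}\ \big(c',\lambda y.X_r(F(y)+k)\big),\\
\mathsf{reset}(c,F)&=(0,F),\\
\mathsf{col}_j(s,F)&=\big(s+e_j(F(e_j(0))),F\big),\\
\mathsf{stop}(s,F)&=s.
\end{aligned}
$$

A cell $X$ is applied by forming the closed abstraction $\Lambda(X)$ and evaluating it. Fix one foliation for each kind of piece. By Definition 2.1, $(f;\mathsf{row}_r)^\sharp$ is then a fixed context filled with $f^\sharp,X_r^\sharp,Y_r^\sharp,h_r,h_r^\star$, and similarly for columns.

Consequently, in any test, **each coloured row or column acts as a function on the finite set of denotations of type $\langle\mathcal R,\Sigma\rangle$**. This function depends only on the denotations of its cells and the colour of its own primitive.

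On input $x$ the grid returns $\sum_j e_j(y_{j,0})$, where

$$
c_{n+1}=x,\qquad c_r=Y_r(c_{r+1}),\qquad y_{j,n}=e_j(0),\qquad y_{j,r-1}=X_r\big(y_{j,r}+h_r(c_r)\big).\tag{1}
$$

Each block has an acyclic *network* with one edge for each of its primitives. The network of a primitive is a single edge. The network of a grid is the following, with each cell replaced by its own network.

```
        e_1,...,e_m     X_1       X_2             X_n
 source ==========> o ------> o ------> o  ...  ------> o
                              | h_1     | h_2           | h_n
                              v         v               v
                              o ------> o  ...  ------> o ------> sink
                                  Y_1                       Y_n
```

A *path* of a block is a path from source to sink, written as a word of primitives. The paths of a grid are the words

$$e_j\,\sigma_1\cdots\sigma_i\,h_i\,\rho_i\cdots\rho_n,$$

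where $\sigma_r$ is a path of $X_r$ and $\rho_r$ is a path of $Y_r$. Such a path *enters at* column $j$ and *exits at* row $i$.

Each primitive on a path has an *argument*, read from (1). The argument of $e_j$ is $y_{j,0}$ and that of $h_i$ is $c_i$. Inside $X_r$ and $Y_r$ we proceed recursively, with inputs $y_{j,r}+h_r(c_r)$ and $c_{r+1}$. The argument of a block consisting of one primitive is its input. For a block $H$, the chain rule gives

$$
\mathrm DH(x)^{\mathsf T}w=\sum_{\text{paths }o_1\cdots o_k}o_k^\star\big(a_k,\cdots o_1^\star(a_1,w)\cdots\big),\tag{2}
$$

where $a_i$ is the argument of $o_i$ on that path.

### 3.2 Lifting paths to the circuit

A *route* is a directed path in a circuit that starts at $w$ and enters gates only through an input of $+$ or the second input of a pullback. Its *word* lists the primitives whose pullback gates it visits.

**Lemma 3.1.** *In the circuit of a block $H$:*

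1. *The words of the routes ending at the output are exactly the paths of $H$, each occurring once. We call these routes the* lifts *of the paths.*
2. *If a gate lies on a lift, then every route ending at that gate extends to a lift, and distinct such routes have distinct words.*
3. *If two paths enter a grid inside $H$ at different columns, their lifts share no gate $o^\star$ with $o$ in a column cell of that grid.*

*Proof.* Define *atoms* by $a::=x\mid w\mid o(S)\mid o^\star(S,a)$, where $S$ ranges over finite multisets of atoms, read as sums. Pullbacks are additive in their second argument, so each gate has a *normal form*, which is a multiset of atoms with the same value.

Distinct normal forms take different values in some interpretation. To see this, take one basis vector $[a]$ for each atom occurring in either of them, at any depth. Put $[S]=\sum_{a\in S}[a]$. Distinct multisets give distinct points. By Hermite interpolation there are polynomial maps satisfying

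$$o([S])=[o(S)],\qquad \mathrm Do([S])^{\mathsf T}[a]=[o^\star(S,a)]$$

for all the occurring atoms $o(S)$ and $o^\star(S,a)$. At $x=[x]$ and $w=[w]$, every occurring atom then evaluates to its own basis vector.

By soundness, the normal form of the output is therefore that of (2). By induction on gates, the routes to a gate correspond bijectively to the occurrences of atoms $o_k^\star(S_k,\cdots o_1^\star(S_1,w)\cdots)$ in its normal form. The route has word $o_1\cdots o_k$, and the $S_i$ are the normal forms of the first inputs of its pullback gates. This proves (1). For (2), append the remainder of the given lift and apply (1).

For (3), two facts follow by induction from the equations (1). First, the result of a block, and each argument on each of its paths, mentions all primitives in the input of the block and otherwise only primitives of the block. Second, the input of a sub-block of $H$ mentions no primitive of that sub-block. Hence an argument inside a column cell, on a path entering at column $j$, mentions $e_j$ and no other column primitive of that grid. The two gates thus have first inputs with different normal forms. ∎

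Two paths through a primitive $v$ *meet at $v$* if their lifts use the same gate $v^\star$. We will construct many paths through one primitive, no two of which meet there.

### 3.3 Comparing two paths

The *comparison test* has $Q=\mathcal P\{1,2\}$ under union, and $q_0=\{1,2\}$. For each $P\subseteq\{1,2\}$ there is a colour $P$ containing only the function $q\mapsto q\cap P$. One more colour, $*$, contains the two functions $q\mapsto q\cap\{1\}$ and $q\mapsto q\cap\{2\}$.

Given paths $\pi_1,\pi_2$ through $v$, their *comparison colouring* gives $v$ the colour $*$ and every other primitive $o$ the colour $\{k:o\in\pi_k\}$.

**Lemma 3.2.** *The denotation of a block under the comparison colouring determines whether $\pi_1$ and $\pi_2$ meet at $v$.*

*Proof.* In an acyclic network, the only path using just edges of $\pi_k$ is $\pi_k$ itself. By Lemma 3.1, $k$ belongs to the outcome exactly when the gate $v^\star$ on the lift of $\pi_k$ chooses to keep $k$. So $\{1,2\}$ is a possible outcome exactly when the two gates differ. Apply Lemma 2.3. ∎

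Let $X$ be a block with a path $\sigma$. For each $P\subseteq\{1,2\}$, colour $\sigma$ with $P$ and the rest of $X$ with $\emptyset$. The four resulting denotations form the *profile* of $(X,\sigma)$. There are finitely many profiles.

Choose $\omega\ge2$ such that $\varphi^{\omega-1}=\varphi^{2\omega-1}$ for every function $\varphi$ on the comparison denotations of type $\langle\mathcal R,\Sigma\rangle$. A sufficiently large factorial will do.

A grid is *standard* if its numbers of rows and columns are both congruent to $-1$ modulo $\omega$. We call row $i\omega$ *row station $i$*, and column $j\omega$ *column station $j$*. Suppose each cell has a preferred path. Then $\pi(j,i)$ denotes the path that enters at column station $j$, exits at row station $i$, and follows the preferred paths.

**Lemma 3.3.**

1. *If all cells of a standard grid have profile $p$, then the profile of the grid with the path $\pi(j,i)$ depends only on $p$.*
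2. *Single out a* hot cell *at row station $r$ of a standard grid, and let the other cells have profile $p$. Take two paths through a primitive $v$ of the hot cell. Suppose they enter at stations $j,j'$, exit at stations $i,i'$, and follow the preferred paths outside the hot cell. Assume $r<i,i'$ if the hot cell is a column cell, and $r>i,i'$ if it is a spine cell. Under the comparison colouring, the denotation of the grid depends only on $p$, the kind and denotation of the hot cell, and the signs of $i-i'$ and $j-j'$.*

*Proof.* Cut the sequences of rows and of columns at the stations named in the statement. The listed data determine the order of those stations and the function by which each acts. In each remaining segment, all rows or columns act by one function $\varphi$, also determined by the data. The length of the segment is $k\omega-1$ for some $k\ge1$, so it acts as $\varphi^{\omega-1}$. ∎

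In particular, neither conclusion depends on the size of the grid.

### 3.4 Sharing must fail

A *block context* $H[-]$ is a block with a hole in place of one sub-block, possibly the whole block. It comes with a path $\alpha[-]\beta$ through the hole. We regard a path $\pi$ of $G$ as the path $\alpha\pi\beta$ of $H[G]$.

**Lemma 3.4.** *Fix a block context $H[-]$, and a block $Z$ with a preferred path $\sigma$ through a primitive $v$. Let $G$ range over the standard grids all of whose cells are copies of $Z$. The following cannot both hold in every $H[G]$.*

- **(C)** *For stations $r<i<i'$ and any $j$, the paths $\pi(j,i)$ and $\pi(j,i')$ meet at the copy of $v$ in the column cell at station $r$.*
- **(S)** *For stations $i<r$ and $j\ne j'$, the paths $\pi(j,i)$ and $\pi(j',i)$ meet at the copy of $v$ in the spine cell at station $r$.*

*Proof.* Assume both. We build a test that searches for an injection from columns to rows.

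Let $Q=\{0,1,2\}^3$, with addition truncated at $2$, and let $q_0=(1,0,0)$. The colours act on $(a,b,\varepsilon)$ as follows, where square brackets denote indicators.

| Colour | Result |
|---|---|
| pass | $(a,b,\varepsilon)$ |
| off | $(0,0,\varepsilon)$ |
| choice | either *skip*, giving $(a,0,\varepsilon)$, or *pick*, giving $(0,a,\varepsilon)$ |
| check | $(0,0,\varepsilon+[b=2])$ |
| final | $(0,0,\varepsilon+[a\ge1])$ |

In a given run, think of each route as carrying a token, initially *fresh*. Picking turns a fresh token into a *picked* one. A choice gate destroys tokens that were already picked. Gates coloured off, check or final destroy all tokens. The components $a$ and $b$ count fresh and picked tokens, up to $2$.

A check gate raises an *alarm* if it receives at least two picked tokens. A final gate raises one if it receives a fresh token. Alarms are recorded in $\varepsilon$ and are never erased along a route. So the outcome has $\varepsilon=0$ exactly when no gate on a lift raises an alarm. Call such a run *quiet*.

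Take $G$ with $3n+1$ row stations and $m$ column stations. For $1\le k\le n$, colour

- $v$ in the column cell at station $3k-2$ with choice;
- the primitive $h$ at station $3k-1$ with pass;
- $v$ in the spine cell at station $3k$ with check.

Colour the primitive $h$ at station $3n+1$ with final. Use pass for the primitives of $\alpha$, the primitives $e$ at column stations, and the remaining primitives on the copies of $\sigma$. Use off for everything else. A token that survives into $G$ has followed $\alpha$, and inside cells it survives only along $\sigma$.

*If $m\le n$, there is a quiet run.* Let a choice gate at station $3k-2$ pick exactly when it lies on the lift of a path entering $G$ at column station $k$. By Lemma 3.1(3), a lift entering at column station $j$ encounters a pick at station $3j-2$ and nowhere else.

Consider the tokens reaching a gate that lies on a lift. By Lemma 3.1(2), their routes extend to lifts. At a final gate none is fresh, since each has passed the pick for its column.

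A picked token reaching a check gate at station $3k$ must have exited at station $3k-1$, because an earlier check destroys tokens from earlier exits. It was therefore picked at station $3k-2$, and so entered at column station $k$. This determines the word of its route. By Lemma 3.1(2) there is at most one such token. Hence the run is quiet.

*If $m>n$, there is no quiet run.* Suppose there is one. For each $j$, the token on the lift of $\pi(j,3n+1)$ does not reach the final gate fresh. So it is picked at some gate $z_j$, at a station $3k(j)-2$. There are $j\ne j'$ with $k(j)=k(j')=k$.

By (C), the lift of $\pi(j,3k-1)$ passes through $z_j$, and that of $\pi(j',3k-1)$ passes through $z_{j'}$. By (S), these two lifts go on to the same check gate at station $3k$. Both picked tokens survive along them to that gate. Their routes are distinct, since their words contain different column primitives. The gate raises an alarm, a contradiction.

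Thus a quiet run exists exactly when $m\le n$. But increasing $m$ by one repeats a fixed group of $\omega$ coloured columns. This group acts by a function $\psi$ on the finite set of denotations for the present test. Choose $n\ge1$ with $\psi^n=\psi^{2n}$. The instances $m=n$ and $m=2n$ then have the same denotation, and so the same outcomes. This is a contradiction. ∎

### 3.5 Nesting the loss

For every profile that occurs, fix a block with a path that represents it. There are finitely many representatives, so their times are bounded by a constant.

Let $p_0$ be the profile of a single primitive. Let $p_{k+1}$ be the profile obtained from $p_k$ by Lemma 3.3(1).

Fix $M\ge3$ and write $[M]=\{1,\dots,M\}$. For each word $s\in\{\mathsf C,\mathsf S\}^d$ we define a block $Z_s$, with paths $\pi_s(t)$ indexed by $t\in[M]^d$.

For $d=0$, the block is one primitive $v$. For $d>0$, it is a standard grid whose hot cell is $Z_{s_2\cdots s_d}$, with preferred path $\pi_{s_2\cdots s_d}(t_2,\dots,t_d)$. All its other cells are copies of the representative of $p_{d-1}$. The remaining data are as follows.

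| $s_1$ | Row stations | Column stations | Hot cell | $\pi_s(t)$ |
|---|---|---|---|---|
| $\mathsf C$ | $M+1$ | $1$ | column cell at station $1$ | $\pi(1,t_1+1)$ |
| $\mathsf S$ | $2$ | $M$ | spine cell at station $2$ | $\pi(t_1,1)$ |

By induction and Lemma 3.3(1), every pair $(Z_s,\pi_s(t))$ has profile $p_d$. We call the grid $Z_{s_l\cdots s_d}$ *level $l$* of $Z_s$.

For fixed $s$, write $t\sim t'$ if $\pi_s(t)$ and $\pi_s(t')$ meet at $v$. This is an equivalence relation. Let $t[l{:=}a]$ be $t$ with its $l$-th coordinate replaced by $a$. Applying Lemma 3.3(2) at level $l$, and then Lemma 3.2, gives the following.

> (†) For fixed $t,t'$ and $l$, whether $t[l{:=}a]\sim t'[l{:=}b]$ depends only on the sign of $a-b$.

Indeed, varying $a$ and $b$ changes the colouring neither outside level $l$ nor inside its hot cell.

Call level $l$ *essential at $(s,t)$* if $t[l{:=}a]\not\sim t[l{:=}b]$ for $a\ne b$. By (†) and symmetry, this holds for one such pair exactly when it holds for all.

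**Lemma 3.5.** *If $t\sim t'$ and level $l$ is essential at $(s,t)$, then $t_l=t'_l$.*

*Proof.* If $t_l<t'_l$, then (†) gives $t[l{:=}1]\sim t'[l{:=}3]\sim t[l{:=}2]$. If $t_l>t'_l$, it gives $t[l{:=}2]\sim t'[l{:=}1]\sim t[l{:=}3]$. In either case level $l$ is not essential. ∎

**Lemma 3.6.** *Fix $t$, $l$, and all letters of $s$ except $s_l$. Then level $l$ is essential for at least one of the two values of $s_l$.*

*Proof.* The block context around level $l$, and the path through it, do not depend on $s_l$. This is because the representatives used at each level depend only on its depth. The hot cell $Z=Z_{s_{l+1}\cdots s_d}$ and its path $\sigma$ do not depend on $s_l$ either. Moreover, $(Z,\sigma)$ has profile $p_{d-l}$, like the other cells at level $l$.

By Lemmas 3.3(2) and 3.2, comparisons at level $l$ therefore transfer to all standard grids made of copies of $Z$, placed in the same context. If the level is inessential for $s_l=\mathsf C$, all these grids satisfy (C). If it is inessential for $s_l=\mathsf S$, they all satisfy (S). Lemma 3.4 excludes the conjunction. ∎

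**Theorem 3.7.** *For every sound simply typed transformation in the sense of Definition 2.1 there is $\epsilon>0$ with the following property. For all sufficiently large $T$, some diagram $f:\mathcal R\to\mathcal R$, using only the wire types $\mathcal R$ and $\mathcal R\multimap\mathcal R$, satisfies*

$$T(f)\le T\qquad\text{and}\qquad \mathrm{cost}(f)\ge T^{\epsilon\log T}.$$

*Proof.* Let $\mathrm{ess}(s,t)$ be the number of essential levels. By Lemma 3.6, its average over all $s$ and $t$ is at least $d/2$. Fix $s$ for which its average over $t$ is at least $d/2$.

By Lemma 3.5, the class $[t]$ of $t$ has at most $M^{d-\mathrm{ess}(s,t)}$ elements. Different classes use different gates $v^\star$. By convexity,

$$
\mathrm{cost}(Z_s)\ \ge\ \sum_t\frac1{|[t]|}\ \ge\ M^{-d}\sum_t M^{\mathrm{ess}(s,t)}\ \ge\ M^{d/2}.
$$

A grid with $n$ rows and $m$ columns has time

$$\sum_r\big(m\,T(X_r)+T(Y_r)\big)+O(mn).$$

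A level of kind $\mathsf C$ runs its hot cell $2\omega-1$ times, and a level of kind $\mathsf S$ runs it once. In both cases the rest of the level takes time $O(M)$, uniformly in $d$. Hence $T(Z_s)\le C^dM$ for an integer $C\ge3$ independent of $d$ and $M$.

Take $d=\lfloor\tfrac12\log_C T\rfloor$ and $M=C^d$. Then $T(Z_s)\le T$ and $\mathrm{cost}(Z_s)\ge C^{d^2/2}=T^{\Omega(\log T)}$. ∎

*Remark.* Every gate counted in this proof lies on a lift, so removing dead gates does not affect the bound.

## 4 A matching AD algorithm

A call to a closure contributes to two cotangents: that of its argument and that of the captured wires. Computing them separately runs the body backwards twice. With nested closures this takes exponential time, even if each closure is called only once.

We avoid the repetition for one call of each closure. The reverse pass suspends at that call and lets the abstraction node compute both contributions together. Further calls are handled by recomputation. A closure that is called twice takes at most half the total time, and this limits the depth of recomputation.

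### 4.1 The rules

Each wire type $U$ has a primal type $U^\circ$ and a cotangent type $\overline U$. Put $\mathcal R^\circ=\overline{\mathcal R}=\mathcal R$ and

$$
(A\multimap B)^\circ=(A\to B)\times(A\times B\to A),\qquad
\overline{A\multimap B}=1+\big((A\times B\to\mathcal R)\to\mathcal R\big).
$$

Both extend to interfaces by products.

A primal closure consists of a function and its pullback with respect to the argument. A closure cotangent is a *bag*, which represents a finite multiset $\mu$ of pairs $(y,\bar y)$. The left summand is the empty bag. A nonempty bag is the function $\varphi\mapsto\sum_{z\in\mu}\varphi(z)$, and applying it is a *traversal*. Singletons and unions are defined by $\lambda\varphi.\varphi(z)$ and $\lambda\varphi.\mu\varphi+\nu\varphi$. We write $0$ and $+$ also for the empty bag and union.

For a set $J$ of closure wires $u:A_u\multimap B_u$ of $\Delta$, define by induction on $|J|$

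$$
\mathrm{Dial}_J(\Delta)=\overline\Delta+\sum_{u\in J}A_u\times B_u\times\big(A_u\to\mathrm{Dial}_{J\setminus\{u\}}(\Delta)\big).
$$

Write $\mathrm{Dial}(\Delta)$ when $J$ contains all the closure wires. An element is a *dialogue*. It asks at most one *question* $(y,\bar y)$ on each closure wire, waits for an answer each time, and finally *returns* a cotangent. The interface bounds the number of questions, so all operations on dialogues below can be written by finite unfolding.

To *defer* a question is to answer it using the pullback stored in the primal closure, and to add $(y,\bar y)$ to the bag eventually returned on that wire. For $\delta:\Delta^\circ$, the value $\mathrm{close}(\delta,r):\overline\Delta$ is obtained by running the dialogue $r$ and deferring every question.

The translation has type

$$\langle\Gamma,\Delta\rangle=\Gamma^\circ\to\Delta^\circ\times\big(\mathrm{Dial}(\Delta)\to\mathrm{Dial}(\Gamma)\big).$$

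Identities translate to identities. For $f;\ell$ we compose the forward parts in order and the backward parts in reverse order.

The forward part of a leaf executes its node, and evaluation uses the first component of the closure. An abstraction $\Lambda(b)$ with captured values $\gamma$ creates the closure

$$g=\big(\lambda y.\mathrm{fst}(b^\sharp(\gamma,y)),\ \lambda z.\mathrm{snd}(\mathrm{back}_g(z))\big),$$

where

$$\mathrm{back}_g(y,\bar y)=\mathrm{close}\big((\gamma,y),\ \mathrm{snd}(b^\sharp(\gamma,y))(\mathrm{return}\ \bar y)\big)\ :\ \overline{\Gamma_0}\times A.$$

This is not recursive, since $\mathrm{back}_g$ mentions only $b^\sharp$ and $\gamma$.

The backward part of a leaf relays questions and cotangents on the identity wires. A swap renames them. The other nodes behave as follows.

1. **First-order nodes and discarding.** When the incoming dialogue returns, apply the ordinary pullback of the node. A discarded closure receives the empty bag.
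2. **Evaluation at $y$.** When the incoming dialogue returns $\bar y$ on the results, ask $(y,\bar y)$ on the closure wire. Return the answer on the argument wires and the empty bag on the closure wire.
3. **Copying a closure.** Relay the first question arriving on either copy, and defer the second if there is one. Return the union of the two bags.
4. **Abstraction creating $g$.**
   - (a) If a question $(y,\bar y)$ arrives on the new wire, *enter the body*: run $\mathrm{snd}(b^\sharp(\gamma,y))(\mathrm{return}\ \bar y)$ and relay its questions. When it returns $(\bar\gamma,\bar x)$, answer $\bar x$ and keep $\bar\gamma$. If no question arrives, put $\bar\gamma=0$.
   - (b) When the incoming dialogue returns a bag $\mu$ on the new wire, return $\bar\gamma_u+\sum_{z\in\mu}\mathrm{back}_g(z)_u$ on each captured wire $u$.

The sum in 4(b) is $0$ if $\mu$ is empty. Otherwise, if $u$ has type $\mathcal R$, it is computed at once by a traversal.

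If $u$ is a closure wire, the size of the bag $\mathrm{back}_g(z)_u$ does not depend on $z$, because control flow never depends on values of type $\mathcal R$. One trial call $\mathrm{back}_g(0,0)$ shows whether this bag is empty. If so, the sum is the empty bag. If not, it is the suspended computation $\lambda\varphi.\mu(\lambda z.\mathrm{back}_g(z)_u\,\varphi)$.

Each rule asks at most one question per operand wire, so it has the required type. Finally, put

$$\mathrm{Grad}[f^\sharp]=\mathrm{close}\big(x,\mathrm{snd}(f^\sharp x)(\mathrm{return}\ w)\big).$$

This is $\mathrm{back}$ for $f$ regarded as a closure that captures nothing. These data form a simply typed transformation.

### 4.2 Correctness

**Lemma 4.1.** *The transformation is sound.*

*Proof.* Interpret $\mathcal R$ as $\mathbb R^N$. A primal closure *represents* a smooth map $g$ if its components are $g$ and $(y,\bar y)\mapsto\mathrm Dg(y)^{\mathsf T}\bar y$.

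Let $\delta(s)$ be a smooth curve of source values on $\Delta$, with closures jointly smooth in $s$ and their argument. A dot denotes the derivative in $s$ at $0$. Put

$$
\bar\delta\bullet\dot\delta=\sum_{u:\mathcal R}\bar\delta_u\cdot\dot\delta_u+\sum_{u\text{ closure}}\ \sum_{(y,\bar y)\in\bar\delta_u}\bar y\cdot\dot\delta_u(y).
$$

For a dialogue $r$, define $r\bullet\dot\delta$ by first closing $r$ with a representation of $\delta(0)$.

We prove the following by induction on $f$. If $\delta(s)=f(\gamma(s))$, then $f^\sharp$ sends a representation of $\gamma(0)$ to a representation of $\delta(0)$, together with a map $p$ such that $p(r)\bullet\dot\gamma=r\bullet\dot\delta$.

This property is preserved by composition, so it suffices to check the leaves. Swaps are immediate, and Rule 1 is the definition of a pullback. Rule 2 is the identity

$$\tfrac{d}{ds}\Big|_{0}\ \bar y\cdot g_s(y_s)=\bar y\cdot\dot g(y_0)+\big(\mathrm Dg_0(y_0)^{\mathsf T}\bar y\big)\cdot\dot y.$$

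In Rule 3, both questions receive their correct answers. After closing, the bag on the operand is the union of the closed bags on the two copies.

For Rule 4, use the induction hypothesis for $b$ twice. With $\gamma$ constant, it shows that the $A$-component of $\mathrm{back}_g(y,\bar y)$ is $\mathrm Dg(y)^{\mathsf T}\bar y$. So the new closure is a representation, and the answer in 4(a) is correct. With $y$ constant, it shows that the $\overline{\Gamma_0}$-component pairs with $\dot\gamma$ to give $\bar y\cdot\dot g(y)$. After closing, Rule 4 yields the sum of these components over the question, if any, and the elements of $\mu$. This is the required equation.

For $f:\mathcal R\to\mathcal R$ we obtain $\mathrm{Grad}[f^\sharp]\cdot\dot x=w\cdot\mathrm Df(x)\dot x$ for all $\dot x$. ∎

### 4.3 Cost

Suppose each closure wire $u$ holds a closure $g_u$, and a dialogue $r$ asks $q_u\in\{0,1\}$ questions and returns the bag $\mu_u$ on that wire. The *weight* of $r$ is

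$$W(r)=\sum_u(q_u+|\mu_u|)\,T(g_u).$$

**Lemma 4.2.** *Let $r'$ result from passing $r$ backwards through $f$. Let $E$ be the total local time of the leaves processed, including those of bodies entered by Rule 4(a) but excluding those inside invocations of $\mathrm{back}$. Then*

$$W(r')+E<W(r)+T(f).$$

*Proof.* We use induction on $f$. Since $T(f)$ exceeds the total time of its leaves by one, it suffices to prove the non-strict inequality for each leaf.

Swaps and Rules 1 and 3 preserve the weight. Rule 2 adds $T(g)$, which is included in the time of the evaluation. In Rule 4, the question and each element of $\mu$ have weight $T(g)$. Each is replaced by the weight of one backward pass through the body, as closing does not change weights. The question also contributes the local times of that pass to $E$. By induction, each replacement totals less than $T(g)$. ∎

So if $T(g)=t$, the backward pass inside $\mathrm{back}_g$ has $E<t$, and all its dialogues have weight less than $t$.

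The *traversal count* of a bag is the number of invocations of $\mathrm{back}$ made in traversing it. We exclude those made by the supplied function $\varphi$ and those nested inside other invocations.

**Lemma 4.3.** *Let $T(g)=t$.*

1. *Consider a nonempty bag $\mu$ produced by the backward pass of $\mathrm{back}_g$ before closing, on a wire holding $g'$. Its traversal count is at most $|\mu|(t-1-T(g'))$. Moreover, $g'$ and all closures for which the traversal invokes $\mathrm{back}$ have time at most $t/2$.*
2. *The same holds for the nonempty bags returned by $\mathrm{back}_g$, with "less than $t$" in place of "at most $t/2$".*

*Proof.* We use induction on $t$, and then induction along the backward pass. Both properties are preserved by unions and by increasing $t$. A singleton has traversal count zero.

Part (2) follows from (1). Closing only adds singletons on wires that carry a question, and the closures on these wires have time less than $t$ by Lemma 4.2.

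For (1), only Rules 3 and 4 create nonempty bags. Rule 3 adds a singleton only when there are two questions for $g'$. The weight bound then gives $2T(g')<t$.

Suppose Rule 4 is applied to an abstraction creating $k$. If its body is entered, then $T(k)<t$, and the bags in $\bar\gamma$ satisfy (1) by induction.

If the incoming bag $\mu$ is nonempty, then $T(k)\le t/2$. Let the captured wire $u$ hold $g'$, and suppose $\nu=\mathrm{back}_k(z)_u$ is nonempty. By (2) for $k$, both $g'$ and the closures invoked in traversing $\nu$ have time less than $T(k)$. The suspended sum has $|\mu||\nu|$ elements. Its traversal count is at most

$$
|\mu|\big(t-1-T(k)\big)+|\mu|\Big(1+|\nu|\big(T(k)-1-T(g')\big)\Big)\ \le\ |\mu||\nu|\big(t-1-T(g')\big),
$$

where the inequality uses $|\nu|\ge1$. ∎

**Theorem 4.4.** *On the diagrams of Section 2.1, whose closures have first-order arguments and results, there is a sound simply typed transformation with the following property. If $f:\mathcal R\to\mathcal R$ has time at most $T$, then $\mathrm{Grad}[f^\sharp]$ makes $T^{O(\log T)}$ calls to primitives and pullbacks.*

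*Proof.* Soundness is Lemma 4.1. Let $P(g)$ be the number of primitive and pullback calls made by $\mathrm{back}_g$. Let $P_{\max}(t)$ be its supremum over closures of time at most $t$, with $P_{\max}(t)=0$ for $t<1$. Fix $g$ with $T(g)=t$. The calls fall into three groups.

*Calls outside further invocations of $\mathrm{back}$.* Since $E<t$, there are fewer than $t$ pullback calls. There is one forward pass for $g$ and one for each entered body. That makes at most $t$ passes, each with at most $t$ primitive calls. The total is at most $2t^2$.

*Invocations made by Rules 3 and 4(b).* A copy makes at most one. An abstraction creating $k$ makes at most one trial call. It also makes at most $|\mu|(t-1-T(k))+|\mu|\le t^2$ invocations for each captured wire of type $\mathcal R$. Local time counts the captured wires, so there are at most $Et^2\le t^3$ invocations in all. By Lemma 4.3, applied to $g$ and to the entered bodies, each is for a closure of time at most $t/2$.

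*Invocations made by the final closing.* These are for closures $g_i$ with $\sum_iT(g_i)<t$, by Lemma 4.2.

Put $K(t)=2t^2+t^3P_{\max}(t/2)$. We have shown that $P(g)\le K(t)+\sum_iP(g_i)$. As $K$ is nondecreasing, induction on $t$ gives $P(g)\le tK(t)$. Hence

$$P_{\max}(t)\le 2t^3+t^4P_{\max}(t/2),$$

and so $P_{\max}(T)=T^{O(\log T)}$. ∎

This bound counts calls to primitives and pullbacks. We do not estimate the administrative steps of the target program.

## 5 Related work

### 5.1 Differentiating closures

The representation of closure cotangents by environments comes from Pearlmutter and Siskind [11], who work in an untyped language. The diagrams, and the idea of defining a transformation leaf by leaf on a foliation, come from [1].

The closest earlier work concerns the tension between this representation and static typing. Vytiniotis et al. [17] give two treatments of currying, one using recomputation and one using dependent types. CHAD [16] gives a function type a fixed cotangent type, consisting of formal sums of pairs of an argument and a result cotangent. Our bags are a functional encoding of that idea.

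Smeding and Vákár [14] show that basic CHAD can take exponential time on higher-order programs. They restore efficiency by closure conversion, which needs existential types or a whole-program analysis. Lucatelli Nunes, Simm and Vákár [8] remove type dependency from the treatment of variants, with denotational correctness as their goal.

A second family of algorithms attaches a backpropagator to each value of base type. Its naive form is also exponential. It has been made efficient by a special linear factoring rule [3], by state and control operators [18], and by identifiers and auxiliary data structures [7, 15].

These inefficiency results concern particular transformations. Theorem 3.7 applies to every transformation satisfying Definition 2.1. It does not apply to targets with recursive types, primitive lists or general mutable state.

### 5.2 Lower bounds and finite models

The use of finite models to show that simply typed programs recognise only regular languages is due to Hillebrand and Kanellakis [5]. We combine it with Moggi's semantics of nondeterminism [9], so that the model observes sharing.

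The sum over paths (2) is classical [2]. Lemma 3.1 views the gradient circuit as a monotone noncommutative branching program, in the spirit of Nisan [10]. Circuit lower bounds alone cannot prove Theorem 3.7, since these gradients have circuits of size $O(T)$. The transitivity argument of Lemma 3.5 is familiar from canonical Ramsey theory [4]. The dialogues of Section 4 are a bounded form of effect handling [13].

Other asymptotic separations between language features include Pippenger's comparison of pure and impure Lisp [12], and the speedup from first-class control proved by Hillerström, Lindley and Longley [6].

## 6 Conclusion and further work

The algorithm of [1] makes linearly many pullback calls and lets cotangent types depend on the program. Within the model of Definition 2.1, fixing those types raises the optimal count to $T^{\Theta(\log T)}$, already for first-order closures.

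Two questions remain open. The lower bound holds at all orders, but our algorithm does not treat closures that take or return closures, and the optimum there might be larger. Also, Lemma 3.1 depends on the absence of cancellation. This suits the left-additive setting of [1], but we do not know whether subtraction would permit polynomial overhead.

## References

1. M. Alvarez-Picallo, D. R. Ghica, D. Sprunger, F. Zanasi. Functorial string diagrams for reverse-mode automatic differentiation. arXiv:2107.13433, 2021.
2. F. L. Bauer. Computational graphs and rounding error. *SIAM J. Numer. Anal.* 11, 1974.
3. A. Brunel, D. Mazza, M. Pagani. Backpropagation in the simply typed lambda-calculus with linear negation. *POPL*, 2020.
4. P. Erdős, R. Rado. A combinatorial theorem. *J. London Math. Soc.* 25, 1950.
5. G. Hillebrand, P. Kanellakis. On the expressive power of simply typed and let-polymorphic lambda calculi. *LICS*, 1996.
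6. D. Hillerström, S. Lindley, J. Longley. Effects for efficiency: asymptotic speedup with first-class control. *ICFP*, 2020.
7. F. Krawiec, S. Peyton Jones, N. Krishnaswami, T. Ellis, R. A. Eisenberg, A. Fitzgibbon. Provably correct, asymptotically efficient, higher-order reverse-mode automatic differentiation. *POPL*, 2022.
8. F. Lucatelli Nunes, D. Simm, M. Vákár. Simply typed reverse-mode automatic differentiation with variants: denotational correctness via idempotent completion. arXiv:2607.14453, 2026.
9. E. Moggi. Notions of computation and monads. *Inform. and Comput.* 93, 1991.
10. N. Nisan. Lower bounds for non-commutative computation. *STOC*, 1991.
11. B. A. Pearlmutter, J. M. Siskind. Reverse-mode AD in a functional framework: Lambda the ultimate backpropagator. *ACM TOPLAS* 30(2), 2008.
12. N. Pippenger. Pure versus impure Lisp. *ACM TOPLAS* 19(2), 1997.
13. G. Plotkin, M. Pretnar. Handlers of algebraic effects. *ESOP*, 2009.
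14. T. Smeding, M. Vákár. Efficient CHAD. *POPL*, 2024. arXiv:2307.05738.
15. T. Smeding, M. Vákár. Parallel dual-numbers reverse AD. *J. Funct. Programming*, 2025. arXiv:2207.03418.
16. M. Vákár, T. Smeding. CHAD: Combinatory homomorphic automatic differentiation. *ACM TOPLAS* 44(3), 2022.
17. D. Vytiniotis, D. Belov, R. Wei, G. Plotkin, M. Abadi. The differentiable curry. *NeurIPS Workshop on Program Transformations*, 2019.
18. F. Wang, D. Zheng, J. Decker, X. Wu, G. Essertel, T. Rompf. Demystifying differentiable programming: shift/reset the penultimate backpropagator. *ICFP*, 2019.
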